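# On the convergence in a direction of Newton's method for nonsmooth equations with random quadratic terms

Claude

*Autonomous unpublished manuscript*

Jokka's sufficient condition for the q-superlinear convergence of the nonsmooth Newton method assumes that the iterates approach the zero in a fixed direction. We determine how often this happens in high dimension for the following model. The leading term of the equation is a piecewise linear homeomorphism $H$ of $\mathbf R^n$, with bounded condition number and at most exponentially many pieces, and the quadratic term is standard Gaussian. We find, up to a factor $e^{o(n)}$, the probability that a set of starting points of positive measure gives convergence in a direction. For $H=I$ it is $(2/e)^{n/2+o(n)}$, and it is exponentially small for every linear $H$ in the class. For nonsmooth $H$ there is a sharp threshold, above which exactly one attracting direction exists with probability exponentially close to one. A family of absolute value equations crosses this threshold.

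**Keywords:** Newton's method, convergence in a direction, nonsmooth equations, piecewise linear homeomorphism, Kac–Rice formula.

## 1. Introduction

For a locally Lipschitz function $F:\mathbf R^n\to\mathbf R^n$, the equation

$$F(x)=0 \tag{1}$$

is commonly treated by the Newton iteration of Qi and Sun (1993),

$$x_{k+1}=x_k-V_k^{-1}F(x_k),\qquad V_k\in\partial F(x_k), \tag{2}$$

where $\partial F$ is Clarke's generalized Jacobian. Jokka gave a condition for the q-superlinear convergence of (2) to a zero $x^*$ that involves only $\partial_uF(x^*)$, the part of the generalized Jacobian reached from a direction $u$. His theorem applies to sequences with

$$x_k\to x^*,\qquad \frac{x_k-x^*}{\|x_k-x^*\|}\to u. \tag{3}$$

This is a hypothesis on the iterates. We ask which equations produce such iterates, and whether nonsmoothness helps or hinders.

The answer depends on the second-order terms of $F$, so we choose them at random. We put $x^*=0$ and consider

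$$F(x)=H(x)+T(x)+R(x),\qquad T_i(x)=\sum_{j,k=1}^n W_{ijk}x_jx_k. \tag{4}$$

Here $H$ is a fixed positively homogeneous, piecewise linear homeomorphism, the $W_{ijk}$ are independent standard normal variables, and $R$ is a fixed $C^\infty$ function with $R(x)=O(\|x\|^3)$. Thus all the nonsmoothness is in the leading term. We keep the condition number of $H$ bounded and allow at most exponentially many pieces. If each $V_k$ is a limit of Jacobians, (2) converges quadratically near $0$ for every $T$ (Qi, 1993), so only the direction is in question.

Let $p(H)$ be the probability that (3) holds, for some $u$, on a set of starting points of positive Lebesgue measure. With $g$ a standard Gaussian vector and $\|\cdot\|_F$ the Frobenius norm, put

$$\mu(H)=\frac{\mathbf E\|H^{-1}(g)\|^2}{\mathbf E\|J(H^{-1})(g)\|_F^2}, \tag{5}$$

where $J$ denotes the Jacobian matrix. We prove that $p(H)$ is exponentially small in $n$ if $\mu(H)\le2-\varepsilon$, and exponentially close to $1$ if $\mu(H)\ge2+\varepsilon$. We also find $\log p(H)$ up to $o(n)$. Every linear $H$ has $\mu(H)=1$, while nonsmooth $H$ can have $\mu(H)>2$. Within the model, therefore, (3) is exceptional for smooth equations, and a suitable kink makes it occur with overwhelming probability. In the latter case we obtain (3) on a truncated open cone of starting points; we do not claim it for almost all points near $0$.

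Limit directions of Newton's method are classical at singular zeros (Griewank, 1980). At a regular zero of a holomorphic system, the map that the quadratic terms induce on directions appears in the work of Hubbard and Papadopol (1994; 2008).

For $H=I$, the possible limit directions are eigenvectors of the tensor $W$, or equilibria of a Gaussian vector field on the sphere. Their mean number was found by Fyodorov (2016) and Breiding (2017), and the mean number of stable equilibria by Garcia (2017). Garcia's count already gives the upper bound $p(I)\le(2/e)^{n/2+o(n)}$. Kivimae (2024) used second moments to prove concentration in a regime with exponentially many stable equilibria. These works concern smooth isotropic fields. Here we estimate the probability of existence from both sides, for problems that are neither smooth nor isotropic. Our threshold is analogous to the transition that an external field causes in Fyodorov's model, and to the onset of chaos in random networks (Sompolinsky, Crisanti and Sommers, 1988).

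Section 2 collects definitions and known facts. Section 3 contains the proof of the threshold and ends with an example.

## 2. Theoretical background

We assume $n\ge2$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\rho(\cdot)$ for the spectral radius, and $P_u$ for the orthogonal projection onto $u^\perp$. The vectors $g,g'$ are independent with the standard Gaussian law $\gamma$, and

$$g_s=sg+\sqrt{1-s^2}\,g',\qquad 0\le s<1.$$

We regard $W$ as an $n\times n^2$ matrix, so that $T(x)=W(x\otimes x)$.

**DEFINITION 2.1** *Chaney (1982).* A sequence with $x_k\ne x^*$ *converges to $x^*$ in the direction $u$* if (3) holds.

**DEFINITION 2.2** For $L\ge1$, the class $\mathcal H(n,L)$ consists of the maps $H:\mathbf R^n\to\mathbf R^n$ with the following properties.

(a) $\mathbf R^n$ is the union of at most $L^n$ convex polyhedral cones with nonempty, pairwise disjoint interiors, on each of which $H$ is linear. These cones are the *pieces*.

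(b) For some $b>0$ and all $x,x'$, we have $b\|x-x'\|\le\|H(x)-H(x')\|\le Lb\|x-x'\|$.

Such a map is a homeomorphism of $\mathbf R^n$. We put $\varphi=H^{-1}$ and call the images of the pieces *cells*.

**DEFINITION 2.3** A unit vector $u$ is a *characteristic direction* if $T(u)=\lambda H(u)$ for some $\lambda\ge0$. It is *attracting* if $\lambda>0$, $u$ is interior to a piece, and

$$M_u=\lambda^{-1}P_u\,JH(u)^{-1}JT(u)$$

satisfies $\rho(M_u)<1$. The number of attracting directions is denoted by $N$.

**THEOREM 2.1** *Ledoux (2001), Gordon (1985).*

(a) *If $\psi$ is a real $\ell$-Lipschitz function, then $\operatorname{Var}\psi(g)\le\ell^2$ and $\mathbf P\{\psi(g)\ge\mathbf E\psi(g)+t\}\le e^{-t^2/(2\ell^2)}$ for $t\geq 0$.*

(b) *If $G$ is an $n\times m$ standard Gaussian matrix and $\Sigma$ is positive semidefinite, then $\mathbf E\|\Sigma^{1/2}G\|\le\sqrt{\operatorname{tr}\Sigma}+\sqrt{m\|\Sigma\|}$.*

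**THEOREM 2.2** *See McCoy, Tropp (2014). Let $\pi$ be the metric projection onto a convex polyhedral cone $A$. Let $k(w)$ be the codimension of the face of $A$ whose relative interior contains $\pi(w)$. Then $\operatorname{tr}(I-J\pi(w))=k(w)$ almost everywhere. Given $k(g)=k$, the variable $\operatorname{dist}(g,A)^2$ has the law $\chi^2_k$.*

**THEOREM 2.3** (*Kac–Rice formula*) *See Azaïs, Wschebor (2009, Chapter 6). Let $O\subset\mathbf R^d$ be open, and let $X(z)=\Lambda(z)W-z$, where $\Lambda(z)$ is a linear map onto $\mathbf R^d$ that depends smoothly on $z\in O$. Let $q_z$ be the density of $\Lambda(z)W$. Then, for every Borel function $\psi\ge0$,*

$$\mathbf E\sum_{X(z)=0}\psi(z,W)=\int_O\mathbf E\big[\,|\det JX(z)|\,\psi(z,W)\,\big|\,X(z)=0\big]\,q_z(z)\,dz.$$

In this finite-dimensional setting the formula is the coarea formula on the manifold $\{(z,W):X(z)=0\}$, which is why Borel weights are allowed.

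The following form of the Gaussian Poincaré inequality is standard.

**LEMMA 2.1** *For Lipschitz $\varphi$ and $0\le s<1$,*

$$\mathbf E\|\varphi(g_s)-\varphi(g)\|^2\le2(1-s)\,\mathbf E\|J\varphi(g)\|_F^2. \tag{6}$$

**Proof.** Let $a_k$ be the squared $L^2(\gamma)$ norm of the Hermite component of $\varphi$ of degree $k$. The two sides are $2\sum(1-s^k)a_k$ and $2(1-s)\sum ka_k$, and $1-s^k\le k(1-s)$. ■

## 3. Convergence of Newton's method in a direction

We first turn characteristic directions into fixed points. Let $Y$ be the union of the interiors of the cells, with the origin removed. For $y,y'\in Y$ put

$$f(y)=\frac{\varphi(y)}{\|\varphi(y)\|},\qquad \Phi(y)=f(y)\otimes f(y),\qquad K(y,y')=\langle\Phi(y),\Phi(y')\rangle=\langle f(y),f(y')\rangle^2,$$

and

$$\mathcal S=\{y\in Y:W\Phi(y)=y\},\qquad M(y)=W\,J\Phi(y),\qquad\Delta(y)=\det(I-M(y)). \tag{7}$$

Consider the characteristic directions that have $\lambda>0$ and are interior to a piece. The map $u\mapsto y=T(u)$ is a bijection from this set onto $\mathcal S$, with $u=f(y)$ and $\lambda=\|\varphi(y)\|$. Since

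$$Jf(y)=\lambda^{-1}P_uJH(u)^{-1}\quad\text{and}\quad M(y)=JT(u)Jf(y),$$

the matrices $M(y)$ and $M_u$ have the same eigenvalues.

Fix $y\in Y$. From $\|\Phi\|=1$ we get $\Phi^TJ\Phi=0$, so $M(y)$ is independent of the standard Gaussian vector $W\Phi(y)$. The rows of $M(y)$ are independent centred Gaussian vectors with covariance

$$\Sigma(y)=J\Phi(y)^TJ\Phi(y)=2Jf(y)^TJf(y).$$

Theorem 2.3 therefore gives

$$\mathbf E\sum_{y\in\mathcal S}\psi(y,M(y))=\int\mathbf E\big[|\Delta(y)|\,\psi(y,M(y))\big]\,d\gamma(y). \tag{8}$$

**PROPOSITION 3.1** *Let $H\in\mathcal H(n,L)$ and let $F$ be given by (4). The following statements hold almost surely.*

(a) *For almost every $x_0\in\mathbf R^n$, the sequence (2) is uniquely defined and never reaches $0$.*

(b) *If $u$ is attracting, then (2) converges to $0$ in the direction $u$ whenever $x_0\ne0$ is small enough and $x_0/\|x_0\|$ is close enough to $u$.*

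(c) *The starting points from which (2) converges to $0$ in a direction that is not attracting form a null set.*

*In particular, $p(H)=\mathbf P\{N\ge1\}$, whatever $R$ is.*

**Proof.** (a) Let $\Omega=\varphi(Y)$, and let $\Gamma(x)=x-JF(x)^{-1}F(x)$ be the Newton map. For fixed $x\in\Omega$, the quantities $\det JF(x)$ and $\det J\Gamma(x)$ are rational functions of $W$. Neither vanishes identically. To see this, take $T(z)=\tau\langle x,z\rangle z$ and let $\tau\to\infty$. Then $JF(x)/\tau\to\|x\|^2I+xx^T$, and $\Gamma$ tends to the map $z\mapsto z/2$ in $C^1$ near $x$.

By Fubini's theorem, the open set $U\subset\Omega$ on which both determinants are nonzero almost surely has full measure. As $\Gamma$ is a local diffeomorphism on $U$, preimages in $U$ of null sets are null. Hence almost every orbit stays in $U$, where $\partial F=\{JF\}$.

(b) Let $u\in\Omega$ be characteristic with $\lambda>0$. By Euler's identity,

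$$JF(x)\Gamma(x)=JF(x)x-F(x)=T(x)+JR(x)x-R(x). \tag{9}$$

So for unit vectors $v$ near $u$ and small $r>0$ we have $\Gamma(rv)=r^2Z(r,v)$, where $Z$ extends smoothly across $r=0$ and $Z(0,v)=JH(u)^{-1}T(v)$. In polar coordinates $\Gamma$ becomes

$$\Psi(r,v)=\big(r^2\|Z(r,v)\|,\ Z(r,v)/\|Z(r,v)\|\big).$$

The point $(0,u)$ is fixed by $\Psi$. The derivative there is block triangular, with diagonal blocks $0$ and $M_u|_{u^\perp}$. If $\rho(M_u)<1$, this fixed point is asymptotically stable, which proves (b).

(c) Suppose that an orbit $x_k=r_ku_k$ in $U$, with $\|u_k\|=1$, converges to $0$ in the direction $u$. By (9),

$$\frac{r_{k+1}}{r_k^2}\,JF(x_k)u_{k+1}\to T(u).$$

Also $JF(x_k)u_{k+1}=H(u_k)+O(\|u_{k+1}-u_k\|)+O(r_k)\to H(u)\ne0$. Hence $u$ is characteristic.

The pairs $(u,\lambda)$ with $\|u\|=1$ and either $\lambda=0$ or $u\notin\Omega$ form a semialgebraic set of dimension at most $n-1$. For each pair, the equation $T(u)=\lambda H(u)$ imposes $n$ independent affine conditions on $W$. So almost surely no such pair satisfies it.

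For fixed $y$, the polynomial $W\mapsto\det(I-M(y)\otimes M(y))$ equals $1$ at $W=0$. Thus $M(y)$ almost surely has no eigenvalue of modulus one. By (8), this holds almost surely for all $y\in\mathcal S$ at once. In particular, $\mathcal S$ is discrete and hence countable.

It remains to treat one characteristic direction $u$ for which $(0,u)$ is a hyperbolic fixed point of $\Psi$ with a nontrivial unstable subspace. Choose adapted norms on the stable and unstable subspaces, and consider two orbits that remain in a small neighbourhood of $(0,u)$. If the unstable component of their difference exceeded the stable one, it would continue to do so and would grow geometrically, which is impossible. The points whose orbits remain in the neighbourhood therefore lie on a Lipschitz graph of positive codimension. This graph and all its preimages under the iterates of $\Gamma|_U$ are null. ■

At an attracting direction we have $\partial_uF(0)=\{JH(u)\}$, and $V_k\to JH(u)$ along the sequences in (b). The other hypotheses of Jokka's theorem then hold automatically. So $p(H)$ is also the probability that his theorem applies, with limit $0$, to the Newton sequences from a set of starting points of positive measure.

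Multiplying $H$ by a positive number changes neither $N$ nor $\mu(H)$. From now on we may therefore assume that

$$\|y-y'\|\le\|\varphi(y)-\varphi(y')\|\le L\|y-y'\|. \tag{10}$$

Put

$$\kappa(y)=\operatorname{tr}\Sigma(y)=\frac{2\|P_{f(y)}J\varphi(y)\|_F^2}{\|\varphi(y)\|^2},\qquad\kappa_0(y)=\frac{2\|J\varphi(y)\|_F^2}{\|\varphi(y)\|^2}.$$

The singular values of $J\varphi$ lie in $[1,L]$, and so

$$\Big(1-\frac{L^2}n\Big)\kappa_0(y)\le\kappa(y)\le\kappa_0(y)\le\frac{2L^2n}{\|y\|^2},\qquad\|\Sigma(y)\|\le\frac{2L^2\kappa(y)}n. \tag{11}$$

Below, $c$ is a positive constant that may change from line to line. It depends only on $L$ and on whichever of the parameters $\varepsilon,\eta,\theta,\beta$ have been fixed. Estimates are asserted for all $n$ beyond a bound with the same dependence. In particular, they are uniform in $H\in\mathcal H(n,L)$.

The first lemma shows that $\kappa(y)$ decides stability. For matrices with independent identically distributed entries, tail bounds of this kind are known (Xu and Zeng, 2025; Han, 2026). We need them uniformly in the covariance, and use the classical reduction of a Gaussian matrix along a Krylov basis (cf. Trotter, 1984).

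**LEMMA 3.1** *Let $M$ be an $n\times n$ matrix with independent $N(0,\Sigma)$ rows, where $\kappa=\operatorname{tr}\Sigma>0$ and $\|\Sigma\|\le2L^2\kappa/n$. Let $\Delta=\det(I-M)$ and $0<\eta<1$.*

(a) *$\mathbf E\Delta=1$ and $\mathbf E\Delta^2\le\sum_{k=0}^n\kappa^k$.*

(b) *If $\kappa\le1-\eta$, then $\mathbf P\{\rho(M)\ge1\}\le e^{-cn}$.*

(c) *If $\kappa\ge1+\eta$, then $\mathbf P\{\rho(M)\le1\}\le e^{-cn^2}$.*

**Proof.** (a) After an orthogonal conjugation, $\Sigma$ is diagonal. Expand $\Delta$ in principal minors of $M$. Distinct minors, including the empty one, are orthogonal in $L^2$. The minor indexed by $S$ has second moment $|S|!\prod_{j\in S}\Sigma_{jj}$, and the sum of these numbers over $|S|=k$ is at most $\kappa^k$.

For (b) and (c), write $Q=M^T=\Sigma^{1/2}G$ with $G$ standard Gaussian. Let $m=\lfloor an\rfloor$, where $a=a(L,\eta)>0$ is small. Start from a deterministic unit vector $v_1$. Define $h_j>0$ and a unit vector $v_{j+1}$ by letting $h_jv_{j+1}$ be the component of $Qv_j$ orthogonal to $v_1,\dots,v_j$.

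The vector $v_j$ is determined by $Gv_1,\dots,Gv_{j-1}$ and is orthogonal to $v_1,\dots,v_{j-1}$. Hence the vectors $Gv_j$ are independent and standard Gaussian. The construction is almost surely possible for $j\le2m$, because $\operatorname{rank}\Sigma\ge n/(2L^2)>2m$.

(b) Let $\Xi=[Qv_1,\dots,Qv_m]$. By Theorem 2.1, with probability at least $1-e^{-m/2}$,

$$\|\Xi\|\le\sqrt\kappa+2\sqrt{m\|\Sigma\|}\le1-\eta/4.$$

For $j<m$ the vector $Q^jv_1$ lies in the span of $v_1,\dots,v_m$, so $\|Q^mv_1\|\le\|\Xi\|^m$. Apply this with $v_1$ equal to each coordinate vector. With probability at least $1-ne^{-m/2}$ we get

$$\rho(Q)^m\le\|Q^m\|_F\le\sqrt n\,(1-\eta/4)^m<1.$$

(c) By scaling we may assume $\kappa=1+\eta$. Define $\nu>1$ by $\nu^4=1+\eta/2$, and take $a$ so small that $\kappa-4m\|\Sigma\|\ge\nu^4$.

Let $j\le2m$. Given $Gv_1,\dots,Gv_{j-1}$, the variable $h_j^2$ has the law of $S=\sum w_i\zeta_i^2$, where the $\zeta_i$ are independent standard normal variables, $0\le w_i\le\|\Sigma\|$, and $\sum w_i\ge\kappa-2m\|\Sigma\|$. More than $2m$ of the $w_i$ are positive. We may therefore integrate by parts to obtain, for $1\le q\le m$,

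$$\mathbf ES^{1-q}=\Big(\sum w_i\Big)\mathbf ES^{-q}-2q\,\mathbf E\Big[S^{-q-1}\sum w_i^2\zeta_i^2\Big]\ge\nu^4\,\mathbf ES^{-q}.$$

It follows that $\mathbf E(h_1\cdots h_l)^{-2m}\le\nu^{-4ml}$ for $l\le 2m$. By Markov's inequality, outside an event of probability at most $m\nu^{-2m^2}$,

$$h_1\cdots h_l\ge\nu^l\qquad(m\le l<2m). \tag{12}$$

Take for $v_1$ an eigenvector of $\Sigma$ with eigenvalue $\sigma^2=\|\Sigma\|\ge1/n$. Then

$$Q=Q_0+\sigma v_1\xi^T,\qquad Q_0=(I-v_1v_1^T)Q,\qquad \xi=G^Tv_1,$$

and $\xi$ is a standard Gaussian vector independent of $Q_0$. The $v_j$ and $h_j$ depend only on $Q_0$. Given $Q_0$, the variables $\xi_j=\langle\xi,v_j\rangle$ are thus independent and standard normal.

The vector $Q_0^iv_1$ lies in the span of $v_1,\dots,v_{i+1}$, and its coefficient at $v_{i+1}$ is $h_1\cdots h_i$. Expanding the power gives, for $k\le2m$,

$$\operatorname{tr}Q^k=k\sigma h_1\cdots h_{k-1}\,\xi_k+(\text{a function of }Q_0,\xi_1,\dots,\xi_{k-1}).$$

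If $\rho(Q)\le1$, then $|\operatorname{tr}Q^k|\le n$ for all $k$. Under (12), each of these inequalities with $m<k\le2m$ has probability at most $n^{3/2}\nu^{-m}$, conditionally on $Q_0,\xi_1,\dots,\xi_{k-1}$. Therefore

$$\mathbf P\{\rho(Q)\le1\}\le m\nu^{-2m^2}+(n^{3/2}\nu^{-m})^m\le e^{-cn^2}.\quad■$$

The Jacobian of $\varphi$ is discontinuous, so Theorem 2.1 does not apply to it. The bound on the number of pieces takes the place of continuity. Define $\alpha,\delta\in[\sqrt n,L\sqrt n]$ by

$$\alpha^2=\mathbf E\|\varphi(g)\|^2,\qquad\delta^2=\mathbf E\|J\varphi(g)\|_F^2,$$

so that $\mu(H)=\alpha^2/\delta^2$.

**LEMMA 3.2** *Let $\varepsilon>0$ and $0\le s<1$. With probability at least $1-e^{-cn}$, uniformly in $s$,*

$$\big|\|\varphi(g)\|-\alpha\big|\le\varepsilon\sqrt n,\qquad\big|\|J\varphi(g)\|_F-\delta\big|\le\varepsilon\sqrt n, \tag{13}$$

$$\|\varphi(g_s)-\varphi(g)\|\le\sqrt{2(1-s)}\,(\delta+\varepsilon\sqrt n). \tag{14}$$

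**Proof.** The first inequality in (13) follows from Theorem 2.1(a). Fix $\theta\in(0,1)$ with $11L\theta\le\varepsilon$. For $y\in Y$ in the cell $A$, put

$$d_t(y)=t^{-1}\big(\mathbf E\operatorname{dist}(y+tg',A)^2\big)^{1/2}.$$

Since $A$ is convex, $d_t(y)$ is nondecreasing in $t>0$. We claim that, for some $t_0=t_0(L,\theta)\in(0,\theta]$,

$$\gamma(E)\le e^{-n},\qquad\text{where }E=\{y\in Y:d_{t_0}(y)>\theta\sqrt n\}. \tag{15}$$

Let $y\in E\cap A$ and $w=y+t_0g'$, and use the notation of Theorem 2.2. Since $y\in A$, we have $\|w-\pi(w)\|^2\le\langle w-y,w-\pi(w)\rangle$. By Gaussian integration by parts, the right side has mean $t_0^2\,\mathbf Ek(w)$. Thus $\mathbf Ek(w)>\theta^2n$. As $k(w)\le n$, it follows that $k(w)\ge\theta^2n/2$ with probability at least $\theta^2/2$. Also $\operatorname{dist}(w,A)\le t_0\|g'\|$. Hence the event

$$k(w)\ge\theta^2n/2,\qquad\operatorname{dist}(w,A)\le2t_0\sqrt n$$

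has probability at least $\theta^2/4$.

Now replace $y$ by $g$, so that $w$ is Gaussian with covariance $(1+t_0^2)I$. Theorem 2.2 and the bound $\mathbf P\{\chi_m^2\le am\}\le(ea)^{m/2}$ give, for small $t_0$,

$$\frac{\theta^2}4\,\gamma(E\cap A)\le\mathbf P\big\{\chi^2_{\lceil\theta^2n/2\rceil}\le4t_0^2n\big\}\le\Big(\frac{8et_0^2}{\theta^2}\Big)^{\theta^2n/4}\le(e^2L)^{-n}.$$

Summing over the cells proves (15).

Next put

$$D_t(y,g')=t^{-1}\|\varphi(y+tg')-\varphi(y)\|,\qquad b_t(y)=\big(\mathbf ED_t(y,g')^2\big)^{1/2}.$$

The map $z\mapsto\varphi(z)-J\varphi(y)z$ is $2L$-Lipschitz and vanishes on the cell of $y$. By the triangle inequality in $L^2$,

$$\big|b_t(y)-\|J\varphi(y)\|_F\big|\le2L\,d_t(y)\le2L\theta\sqrt n\qquad(y\in Y\setminus E,\ 0<t\le t_0). \tag{16}$$

The function $b_{t_0}$ is $(2L/t_0)$-Lipschitz. By Theorem 2.1(a), (15) and (16), the variable $\|J\varphi(g)\|_F$ is within $3L\theta\sqrt n$ of $\mathbf Eb_{t_0}(g)$ with probability at least $1-e^{-cn}$. Both quantities lie in $[0,L\sqrt n]$, so $|\delta-\mathbf Eb_{t_0}(g)|\le4L\theta\sqrt n$. This proves the second inequality in (13), with $7L\theta$ in place of $\varepsilon$.

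For (14), let $t=\sqrt{1-s^2}/s\in(0,\infty]$. If $t>t_0$, then $1-s\ge c$. The function $\|\varphi(g_s)-\varphi(g)\|/\sqrt{2(1-s)}$ of $(g,g')$ then has a Lipschitz constant bounded in terms of $L$ and $\theta$. Its mean is at most $\delta$ by (6), so Theorem 2.1(a) applies.

If $t\le t_0$, we use $\varphi(g_s)=s\varphi(g+tg')$ and $1-s\le t^2/2$ to get

$$\|\varphi(g_s)-\varphi(g)\|\le\sqrt{1-s^2}\,D_t(g,g')+(1-s)L\|g\|\le\sqrt{2(1-s)}\,\Big(D_t(g,g')+\tfrac12L\theta\|g\|\Big).$$

The function $D_t(y,\cdot)$ is $L$-Lipschitz. With probability at least $1-e^{-cn}$ we therefore have $\|g\|\le2\sqrt n$ and, by (16),

$$D_t(g,g')\le b_t(g)+L\theta\sqrt n\le\delta+10L\theta\sqrt n.$$

This gives (14). ■

We can now state the threshold.

**THEOREM 3.1** *Fix $L\ge1$ and $\varepsilon>0$. Let $F$ be given by (4), with $H\in\mathcal H(n,L)$.*

(a) *As $n\to\infty$, uniformly in $H$,*

$$\log p(H)=\log\mathbf P\big\{\|H^{-1}(g)\|^2\ge2\|J(H^{-1})(g)\|_F^2\big\}+o(n). \tag{17}$$

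*Moreover, there are $c>0$ and $n_0$, depending only on $L$ and $\varepsilon$, such that the following hold for $n\ge n_0$.*

(b) *If $\mu(H)\le2-\varepsilon$, then $p(H)\le e^{-cn}$.*

(c) *If $\mu(H)\ge2+\varepsilon$, then with probability at least $1-e^{-cn}$ there is exactly one attracting direction $u$. Newton's method then converges to $0$ in the direction $u$ from a truncated open cone of starting points, and converges to $0$ in other directions only from a null set.*

The lower bounds rest on a second moment estimate. We weight each pair of solutions by the reciprocals of its two determinants. This removes the correlated determinants from the two-point Kac–Rice formula.

Fix $\eta,\beta\in(0,1)$. Let $Y_0$ be the set of $y\in Y$ with $1\le\|y\|\le n$ and $\operatorname{dist}(y,\mathbf R^n\setminus Y)>e^{-2n^2}$. Put

$$B=\{y\in Y_0:\kappa(y)\le1-\eta\}.$$

Let $N'$ be the number of points $y\in\mathcal S\cap B$ for which

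$$\rho(M(y))<1,\qquad e^{-\beta n}\le\Delta(y)\le e^{\beta n},\qquad\|W\|_F\le n^2. \tag{18}$$

Clearly $N'\le N$. Finally, put $s_j=1-(1+n^{-2})^{-j}$.

**LEMMA 3.3**

(a) *$n^{-1}\log\gamma(\mathbf R^n\setminus Y_0)\to-\infty$, uniformly in $H$.*

(b) *$(1-e^{-cn})\gamma(B)\le\mathbf EN'\le e^{\beta n}\gamma(B)$.*

(c) *$\displaystyle\mathbf EN'(N'-1)\le5e^{2\beta n}\sum_{j=0}^{6n^4}\mathbf P\{g\in B,\ K(g,g_{s_j})<s_{j+1}\}$.*

**Proof.** (a) The events $\|g\|<1$ and $\|g\|>n$ have superexponentially small probability. Let $A$ be the interior of a cell, let $e_1,\dots,e_n$ be the coordinate vectors, and put $t=2\sqrt n\,e^{-2n^2}$. If all the points $y\pm te_i$ lie in $A$, so does the ball of radius $2e^{-2n^2}$ about $y$. For each $i$ and each sign, convexity and Fubini's theorem give $\gamma\{y\in A:y\pm te_i\notin A\}\le t$. The remaining excluded points thus have measure at most $2ntL^n$.

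(b) By Theorem 2.3,

$$\mathbf EN'=\int_B\mathbf E\big[\Delta(y)\,1_{(18)}\,\big|\,W\Phi(y)=y\big]\,d\gamma(y),$$

which gives the upper bound. Under the conditioning, $W$ has the law of $y\Phi^T+W(I-\Phi\Phi^T)$, where $\Phi=\Phi(y)$, and the law of $M(y)$ is unchanged. Lemma 3.1(a) gives $\mathbf E\Delta(y)=1$ and $\mathbf E\Delta(y)^2\le1/\eta$.

Each of the events $\rho(M(y))\ge1$, $\Delta(y)>e^{\beta n}$ and $\|W\|_F>n^2$ has conditional probability at most $e^{-cn}$. This follows from Lemma 3.1(b), Chebyshev's inequality and Theorem 2.1(a), respectively. By the Cauchy–Schwarz inequality, removing these events changes the mean of $\Delta(y)$ by at most $e^{-cn}$. Removing also the event $\Delta(y)<e^{-\beta n}$ lowers it by at most $e^{-\beta n}$.

(c) We first show that two distinct points $y,y'$ counted by $N'$ are separated. We have $\|I-M(y)\|\le n^3$ and $\Delta(y)\ge e^{-\beta n}$, so

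$$\|(I-M(y))^{-1}\|\le n^{3n}e^{\beta n}\le e^{n^2}.$$

The closed ball of radius $e^{-2n^2}$ about $y$ lies in the interior of one cell. On this ball the second derivative of $\Phi$ is bounded by a constant $C(L)$. If $y'$ belonged to the ball, Taylor's formula would give

$$e^{-n^2}\|y'-y\|\le\|(I-M(y))(y'-y)\|\le C(L)\,n^2\|y'-y\|^2,$$

which is impossible for large $n$. Hence

$$e^{-2n^2}<\|y-y'\|=\|W(\Phi(y)-\Phi(y'))\|\le n^2\sqrt{2(1-K(y,y'))},$$

and so $1-K(y,y')\ge e^{-5n^2}$. Consequently $s_j\le K(y,y')<s_{j+1}$ for some $j\le6n^4$.

The density of $(g,g_s)$ is

$$q_s(y,y')=(2\pi)^{-n}(1-s^2)^{-n/2}\exp\Big(-\frac{\|y+y'\|^2}{4(1+s)}-\frac{\|y-y'\|^2}{4(1-s)}\Big).$$

When $K=K(y,y')<1$, the pair $(W\Phi(y),W\Phi(y'))$ has density $q_K$. Apply Theorem 2.3 on the open set $\{(y,y')\in Y^2:K<1\}$. The Jacobian factor is $|\Delta(y)\Delta(y')|$, which is at most $e^{2\beta n}$ for the pairs being counted. Therefore

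$$\mathbf EN'(N'-1)\le e^{2\beta n}\sum_{j=0}^{6n^4}\iint_{B\times B}1_{\{s_j\le K<s_{j+1}\}}\,q_K(y,y')\,dy\,dy'.$$

On the domain of the $j$-th integral we have

$$1-K^2\ge\frac{1-s_j^2}{1+n^{-2}},\qquad 0\le K-s_j\le n^{-2},\qquad\|y+y'\|\le2n.$$

Hence $q_K\le(1+n^{-2})^{n/2}\,e\,q_{s_j}\le5q_{s_j}$ there. This proves (c). ■

**Proof (of Theorem 3.1).** If $\rho(M(y))<1$, then $0<\Delta(y)\le2^n$. By (8), $\mathbf EN=\int\Theta\,d\gamma$, where $\Theta(y)=\mathbf E[\Delta(y)1_{\{\rho(M(y))<1\}}]$. For each fixed $\eta\in(0,1)$, Lemma 3.1 and the Cauchy–Schwarz inequality give

$$\Theta(y)\le\begin{cases}1+e^{-cn}&\text{if }\kappa(y)\le1-\eta,\\ e^{\eta n}&\text{if }\kappa(y)\le1+\eta,\\ e^{-cn^2}&\text{if }\kappa(y)\ge1+\eta.\end{cases} \tag{19}$$

(a) Let $\Pi(t)=\mathbf P\{\kappa(g)\le t\}$ and fix $\eta\in(0,1/2]$. By (11),

$$\Pi(1-\eta)\ge\mathbf P\{\|g\|^2\ge4L^2n\}\ge e^{-C_1n},$$

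where $C_1$ depends only on $L$. Choose $C_2=C_2(L)$ so that $\mathbf P\{\|g\|^2>C_2n\}\le\frac12e^{-C_1n}$.

The function $\kappa$ is positively homogeneous of degree $-2$. The dilation by $\tau$, where $\tau^2=(1+\eta)/(1-\eta)\le1+4\eta$, therefore maps $\{\kappa\le1+\eta\}$ onto $\{\kappa\le1-\eta\}$. It multiplies the Gaussian measure of any subset of the ball $\|y\|^2\le C_2n$ by at least $e^{-2C_2\eta n}$. Together with (11), this yields

$$\tfrac12e^{-2C_2\eta n}\,\Pi(1+\eta)\le\Pi(1-\eta)\le\mathbf P\{\kappa_0(g)\le1\}\le\Pi(1+\eta). \tag{20}$$

By Proposition 3.1 and (19),

$$p(H)\le\mathbf EN\le e^{\eta n}\Pi(1+\eta)+e^{-cn^2}\le2e^{\eta n}\Pi(1+\eta).$$

For the lower bound, use Lemma 3.3 with $\beta=\eta$. Part (a) gives $\gamma(B)\ge\frac12\Pi(1-\eta)$, and each probability in part (c) is at most $\gamma(B)$. Hence

$$p(H)\ge\frac{(\mathbf EN')^2}{\mathbf E(N')^2}\ge\frac{(1-e^{-cn})^2\,\gamma(B)}{e^{\eta n}+35n^4e^{2\eta n}}\ge e^{-3\eta n}\,\Pi(1-\eta).$$

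By (20), $\log p(H)$ and $\log\mathbf P\{\kappa_0(g)\le1\}$ differ by at most $(2C_2+4)\eta n$ for large $n$. Since $\eta$ is arbitrary, (17) follows.

(b) Here $\sqrt2\,\delta-\alpha\ge(\sqrt2-\sqrt{2-\varepsilon})\sqrt n$. By (13), used with a sufficiently small tolerance, the probability on the right of (17) is at most $e^{-cn}$. The assertion follows from (a).

(c) Define $\eta$ by $1-2\eta=2/(2+\varepsilon)$, so that $2\delta^2\le(1-2\eta)\alpha^2$. Choose $\varepsilon_1=\varepsilon_1(L,\varepsilon)\in(0,1)$ with

$$2(\delta+\varepsilon_1\sqrt n)^2\le(1-\eta)(\alpha-\varepsilon_1\sqrt n)^2.$$

For all $y,y'\in Y$ we have

$$1-K(y,y')\le\|f(y)-f(y')\|^2\le\frac{\|\varphi(y)-\varphi(y')\|^2}{\|\varphi(y)\|\,\|\varphi(y')\|}.$$

Apply Lemma 3.2 with tolerance $\varepsilon_1$, noting that (13) also holds for $g_s$. We obtain $c_1\in(0,1)$ such that, for all $s\in[0,1)$,

$$\mathbf P\{\kappa(g)>1-\eta\}\le e^{-c_1n},\qquad\mathbf P\{1-K(g,g_s)>(1-\eta)(1-s)\}\le e^{-c_1n}. \tag{21}$$

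Now use Lemma 3.3 with $\beta=c_1/4$. Parts (a) and (b), with (21), give $\mathbf EN'\ge1-e^{-cn}$. For large $n$, the inequality $K<s_{j+1}$ implies $1-K>(1-\eta)(1-s_j)$. Part (c) and (21) therefore give $\mathbf EN'(N'-1)\le35n^4e^{-c_1n/2}$. Hence

$$\mathbf P\{N\ge1\}\ge\mathbf EN'-\mathbf EN'(N'-1)\ge1-e^{-cn}.$$

For uniqueness, use the first line of (19) with this $\eta$, and the other two lines with $c_1/2$ in place of $\eta$. By (21),

$$\mathbf EN\le1+e^{-cn}+e^{c_1n/2}e^{-c_1n}+e^{-cn^2}.$$

Thus $\mathbf P\{N\ge2\}\le\mathbf EN-\mathbf P\{N\ge1\}\le e^{-cn}$. Proposition 3.1 gives the statements about starting points. ■

**COROLLARY 3.1** *Fix $L$ and let $H\in\mathcal H(n,L)$.*

(a) *If $H(-x)=-H(x)$ for all $x$, then $p(H)\le e^{-cn}$ for large $n$.*

(b) *If $H$ is linear and $r=\|H^{-1}\|_F^2/\|H^{-1}\|^2$, then $p(H)\le(2/e)^{r/2}e^{o(n)}$.*

(c) *If $H$ is a nonzero multiple of an orthogonal matrix, then $p(H)=(2/e)^{n/2+o(n)}$.*

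**Proof.** With $s=0$, inequality (6) reads $\alpha^2\le\delta^2+\|\mathbf E\varphi(g)\|^2$. An odd $H$ therefore has $\mu(H)\le1$, which gives (a).

For linear $H$, the probability in (17) is $\mathbf P\{\sum w_i\zeta_i^2\ge2r\}$, where the $\zeta_i$ are independent standard normal variables, $0\le w_i\le1$ and $\sum w_i=r$. Since

$$\mathbf E\exp\Big(\tfrac14\sum w_i\zeta_i^2\Big)=\prod(1-w_i/2)^{-1/2}\le2^{r/2},$$

Markov's inequality gives (b). In (c), the probability in (17) is $\mathbf P\{\chi_n^2\ge2n\}=(2/e)^{n/2+o(n)}$. ■

The proof of (a) shows that $\mu(H)>2$ requires $\|\mathbf EH^{-1}(g)\|>\delta$, so the kink must be strongly one-sided. Not every kink is enough. Jokka's scalar example has leading term $2x$ for $x\ge0$ and $x/2$ for $x\le0$. Applying this map in each coordinate gives $\mu(H)=1$, so convergence in a direction is exponentially unlikely there. The next family shows that both sides of the threshold occur.

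**Example.** Let $\mathbf 1=(1,\dots,1)^T$, fix $a\in[0,1)$, and put

$$H_a(x)=x-\frac an\Big(\sum_{i=1}^n|x_i|\Big)\mathbf 1.$$

The second term has Lipschitz constant $a$ and is linear on each orthant. So $H_a\in\mathcal H(n,L)$ with $L=\max\{2,(1+a)/(1-a)\}$, and all matrices in $\partial F(0)$ are nonsingular. The inverse is

$$H_a^{-1}(y)=y+\tau(y)\mathbf 1,\qquad\text{where}\quad\tau(y)=\frac an\sum_{i=1}^n|y_i+\tau(y)|.$$

Let $\zeta$ be a standard normal variable, and let $\tau_a\geq 0$ be the zero of the strictly increasing function $t\mapsto t-a\mathbf E|\zeta+t|$. Then

$$|\tau(y)-\tau_a|\le\frac a{1-a}\,\Big|\frac1n\sum_{i=1}^n|y_i+\tau_a|-\mathbf E|\zeta+\tau_a|\Big|,$$

so $\tau(g)\to\tau_a$ in $L^2$. Hence $n^{-1}\mathbf E\|H_a^{-1}(g)\|^2\to1+\tau_a^2$. The Jacobian of $H_a^{-1}$ differs from $I$ by a matrix of rank at most one and norm at most $a/(1-a)$. Therefore

$$\mu(H_a)\to1+\tau_a^2\qquad(n\to\infty).$$

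The number $\tau_a-1$ has the same sign as $a-a^*$, where

$$a^*=\frac1{\mathbf E|\zeta+1|}=\Big(\sqrt{\frac2{\pi e}}+\operatorname{erf}\frac1{\sqrt2}\Big)^{-1}=0.857\ldots$$

By Theorem 3.1, the following holds with probability exponentially close to one. If $a<a^*$, almost no starting point gives a Newton sequence that converges to $0$ in a direction. If $a^*<a<1$, there is exactly one attracting direction, and Jokka's theorem applies on a truncated open cone of starting points.

## References

AZAÏS J.-M., WSCHEBOR M. (2009) *Level Sets and Extrema of Random Processes and Fields*. Wiley, Hoboken.

BREIDING P. (2017) The expected number of eigenvalues of a real Gaussian tensor. *SIAM J. Applied Algebra and Geometry*, 1; arXiv:1604.03910.

CHANEY R.W. (1982) Second-order sufficiency conditions for nondifferentiable programming problems. *SIAM J. Control and Optimization*, 20, No. 1.

FYODOROV Y.V. (2016) Topology trivialization transition in random non-gradient autonomous ODEs on a sphere. *J. Statistical Mechanics*, 124003.

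GARCIA X. (2017) On the number of equilibria with a given number of unstable directions. arXiv:1709.04021.

GORDON Y. (1985) Some inequalities for Gaussian processes and applications. *Israel J. Mathematics*, 50, 265–289.

GRIEWANK A. (1980) Starlike domains of convergence for Newton's method at singularities. *Numerische Mathematik*, 35, 95–111.

HAN Y. (2026) Large deviations of the spectral radius of iid subgaussian random matrices. arXiv:2610.05498.

HUBBARD J.H., PAPADOPOL P. (1994) Superattractive fixed points in $\mathbf C^n$. *Indiana University Mathematics J.*, 43, 321–365.

HUBBARD J.H., PAPADOPOL P. (2008) Newton's method applied to two quadratic equations in $\mathbf C^2$ viewed as a global dynamical system. *Memoirs of the AMS*, 191, No. 891.

JOKKA T.Y. *On the q-superlinear convergence of Newton's method for solving nonsmooth equations*. Institute of Mathematics, University of Łódź.

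KIVIMAE P. (2024) Concentration of equilibria and relative instability in disordered non-relaxational dynamics. *Communications in Mathematical Physics*; arXiv:2212.11452.

LEDOUX M. (2001) *The Concentration of Measure Phenomenon*. AMS, Providence.

McCOY M.B., TROPP J.A. (2014) From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete and Computational Geometry*, 51, 926–963.

QI L. (1993) Convergence analysis of some algorithms for solving nonsmooth equations. *Mathematics of Operations Research*, 18, 227–244.

QI L., SUN J. (1993) A nonsmooth version of Newton's method. *Mathematical Programming*, 58, 353–367.

SOMPOLINSKY H., CRISANTI A., SOMMERS H.J. (1988) Chaos in random neural networks. *Physical Review Letters*, 61, 259–262.

TROTTER H.F. (1984) Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szegő. *Advances in Mathematics*, 54, 67–82.

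XU Y., ZENG Q. (2025) Large deviations for the extremal eigenvalues of Ginibre ensembles. arXiv:2512.12711.
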